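\documentclass{article}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prefto}{\mathrel{\rhd}}
\newcommand{\Dc}{\mathbb{D}_c}
\newcommand{\Dp}{\mathbb{D}_p}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Merge and Split Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of a theorem of Apt and Witzel: for finitely
  many players and an irreflexive, transitive and monotonic preference
  relation, a $\Dc$-stable partition, if it exists, is unique and is
  the outcome of all iterations of the merge and split rules. The main
  tool is a lemma proved by inspecting one split and one merge of two
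  coalitions. The characterization of $\Dc$-stability, on which the
  original argument draws, is no longer a prerequisite. It follows
  from the same lemma in a few lines.
\end{abstract}

\section{Introduction}

\subsection{Approach}

Merging and splitting are widely used to model the way coalitions form.
Apt and Witzel \cite{AW09} studied these operations for a finite set of
players and an abstract preference relation that is irreflexive,
transitive and monotonic. Their main result concerns a partition $P$
that is $\Dc$-stable, which means that every group of players strictly
prefers the way $P$ divides it to any other division. It states that
all iterations of merges and splits end in such a $P$, and that no
other partition is stable, even if only the group of all players may
deviate.

In this paper we simplify the proof of this result. The idea is to
avoid assembling the coalitions of $P$. Consider a family of disjoint
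coalitions to which neither rule applies. None of its members meets two
coalitions of $P$, since it would split. No two of its members lie in
one coalition of $P$, since they would merge. So the family divides its
players exactly as $P$ does.

This reasoning uses no property of the preference relation beyond the
stability of $P$, and the family does not have to contain all players.
When it does, we obtain the main theorem. The general case yields the
characterization of $\Dc$-stability by two local conditions, which has
the longest proof in \cite{AW09} and through which the main theorem is
applied there to specific games.

\subsection{Related work}

The result we prove is Theorem~15 of \cite{AW09}. Its precursor, for
TU-games ordered by social welfare, is due to Apt and Radzik
\cite[Theorem~7.3]{AR06}. These two papers contain the only proofs known
to us, and they proceed alike. Stability is characterized first. Then,
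given a partition $Q\neq P$, one selects a coalition of $P$ that is
missing from $Q$, takes its minimum cover by coalitions of $Q$, and
distinguishes two cases according to whether the cover is exact.

In \cite{AW09} this is Lemma~14. It uses the easy implication of the
characterization (Lemma~13), together with an induction from the proof
of the converse implication, which passes from merges of two coalitions
to merges of many. Uniqueness of the $\Dc$-stable partition relies in
addition on a check that neither rule applies to a stable partition
(Lemma~12). Our proof dispenses with the cover, the case distinction,
the induction and this check. The converse implication of Lemma~13,
proved there by means of three auxiliary families of coalitions and a
further case analysis, becomes a corollary.

Several ingredients are inherited. The termination argument, the plan
of identifying the partitions to which no rule applies, the two local
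conditions and the split of a coalition along $P$ all come from
\cite{AR06,AW09}. Splitting before merging is implicit in their proofs
of the characterization, and the last step of our lemma is the
observation recorded as Note~8 in \cite{AW09}. Our contribution is to
show that a single argument, with merges of two coalitions and applied
to arbitrary collections, replaces their three lemmata. Everything we
use is proved below.

Reasoning by termination and normal forms is standard for abstract
reduction systems, see \cite{Ter03}. The results for TU-games are quoted
and applied to wireless networks in \cite{SHDH08} and \cite{ASK19}. More
recently, \cite{ZH26} analyzed a different process, in which splits are
triggered by negative Shapley values.

\subsection{Plan of the paper}

Section~\ref{sec:rules} recalls comparison relations and the two rules,
and Section~\ref{sec:stable} recalls stability. The main theorem is
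proved in Section~\ref{sec:main}. In Section~\ref{sec:appl}, which is
not needed for that proof, we derive the characterization, admit other
rules and examine the assumptions. Section~\ref{sec:concl} concludes.

\section{Comparing and transforming collections}
\label{sec:rules}

We use the terminology of \cite{AW09}. Fix a set $N=\{1,\dots,n\}$ of
players. A \emph{coalition} is a non-empty subset of $N$, and a
\emph{collection} is a set of pairwise disjoint coalitions. We write
$\bigcup C$ for the set of players occurring in a collection $C$, and
call $C$ a \emph{partition} when $\bigcup C=N$.

Let $\prefto$ be a relation that holds only between collections with
the same set of players. We read $A\prefto B$ as `$A$ is preferred to
$B$'.

\begin{definition}
  The relation $\prefto$ is a \emph{comparison relation} if it is
  irreflexive and transitive, and for all collections $A,B,C,D$ such
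  that $\bigcup A$ and $\bigcup C$ are disjoint,
  \begin{align}
    A\prefto B\text{ and }C\prefto D
      &\ \Longrightarrow\ A\cup C\prefto B\cup D,\tag{m1}\label{m1}\\
    A\prefto B
      &\ \Longrightarrow\ A\cup C\prefto B\cup C.\tag{m2}\label{m2}
  \end{align}
\end{definition}

The two rules are as follows, where $C$ is a non-empty collection and
$R$ is a possibly empty collection that shares no player with $C$:
\begin{description}
\item[merge:] $C\cup R\rightarrow\{\bigcup C\}\cup R$, provided that
  $\{\bigcup C\}\prefto C$,
\item[split:] $\{\bigcup C\}\cup R\rightarrow C\cup R$, provided that
  $C\prefto\{\bigcup C\}$.
\end{description}
On partitions these are the rules of \cite{AW09}. We let them act on
all collections. They never change the set of players of a collection.
An \emph{iteration} is a sequence of rule applications that is continued
as long as some rule applies, and its last collection, if there is one,
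is its \emph{outcome}.

\begin{note}\label{note:term}
  Let $\prefto$ be a comparison relation. In an iteration each
  collection is preferred to all earlier ones. In particular, every
  iteration is finite.
\end{note}
\begin{proof}
  The first claim holds for consecutive collections by \eqref{m2}, and
  hence in general by transitivity. So by irreflexivity none of the
  finitely many collections occurs twice.
\end{proof}

\section{Stable partitions}
\label{sec:stable}

For a collection $C$ and a partition $P$ let
\[
  C[P]:=\{S\cap{\textstyle\bigcup C}\mid S\in P\}\setminus\{\emptyset\}.
\]
This is the way $P$ divides the players of $C$. It depends on $C$ only
through $\bigcup C$, and it equals $P$ when $C$ is a partition.

\begin{definition}
  A partition $P$ is \emph{$\Dc$-stable} if $C[P]\prefto C$ for every
  collection $C$ with $C[P]\neq C$. It is \emph{$\Dp$-stable} if this
  holds for every partition $C$, that is, if $P$ is preferred to every
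  other partition.
\end{definition}

Call a coalition \emph{$P$-compatible} if it is contained in a member
of $P$. Putting $C=\{T\}$ and $C=\{A,B\}$ in the definition, we see that
a $\Dc$-stable partition $P$ satisfies, for all coalitions $T$ and all
disjoint coalitions $A,B$,
\begin{align}
  \{T\}[P]&\prefto\{T\}
    &&\text{if $T$ is not $P$-compatible,}\label{eq:split}\\
  \{A\cup B\}&\prefto\{A,B\}
    &&\text{if $A\cup B$ is $P$-compatible.}\label{eq:merge}
\end{align}

\section{Stable partitions and the outcome of the rules}
\label{sec:main}

One lemma suffices. In it $\prefto$ need not be a comparison relation.

\begin{lemma}\label{lem:main}
  Let $P$ be a partition satisfying \eqref{eq:split} and
  \eqref{eq:merge}. If a collection $Q$ admits no split and no merge of
  two coalitions, then $Q=Q[P]$.
\end{lemma}
\begin{proof}
  Every member of $Q$ lies in a member of $P$, as otherwise it could be
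  split by \eqref{eq:split}. No two members of $Q$ lie in the same
  member of $P$, as otherwise they could be merged by \eqref{eq:merge}.
  So the non-empty intersections of $\bigcup Q$ with the members of $P$
  are exactly the members of $Q$.
\end{proof}

The theorem of Apt and Witzel is now immediate.

\begin{theorem}\label{thm:main}
  Let $\prefto$ be a comparison relation and let $P$ be a $\Dc$-stable
  partition. Then
  \begin{enumerate}[(i)]
  \item every iteration of the merge and split rules, started in any
    partition, is finite and has outcome $P$,
  \item $P$ is the only $\Dp$-stable partition,
  \item $P$ is the only $\Dc$-stable partition.
  \end{enumerate}
\end{theorem}
\begin{proof}
  $(i)$ By Note~\ref{note:term} the iteration stops at a partition $Q$
  to which no rule applies. Lemma~\ref{lem:main} gives $Q=Q[P]=P$.

  $(ii)$, $(iii)$ Every $\Dc$-stable partition, $P$ included, is by
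  definition $\Dp$-stable. A $\Dp$-stable partition $P'\neq P$ would
  give $P\prefto P'\prefto P$, which transitivity and irreflexivity
  exclude.
\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{Characterizing stability}

In the TU-games, hedonic games and exchange economy games of
\cite[Section~7]{AW09}, stability is established by checking
\eqref{eq:split} and \eqref{eq:merge}. This is justified by the
following result, which is Lemma~13 there. To prove it we just run the
rules.

\begin{theorem}\label{thm:char}
  Let $\prefto$ be a comparison relation. A partition $P$ is
  $\Dc$-stable iff it satisfies \eqref{eq:split} and \eqref{eq:merge}.
\end{theorem}
\begin{proof}
  Necessity was observed in Section~\ref{sec:stable}. For sufficiency,
  start an iteration in an arbitrary collection $C$. By
  Note~\ref{note:term} it has an outcome $Q$, and $Q=C$ or
  $Q\prefto C$. Since $\bigcup Q=\bigcup C$, Lemma~\ref{lem:main} gives
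  $Q=Q[P]=C[P]$.
\end{proof}

\subsection{Other rules}

Lemma~\ref{lem:main} does not mention merges of three or more
coalitions. So these may be omitted, and any improving steps may be
added.

\begin{theorem}\label{thm:rules}
  Let $\prefto$ be a comparison relation and let $P$ be a $\Dc$-stable
  partition. Consider a set of steps between partitions that includes
  all splits and all merges of two coalitions allowed by the rules, and
  in which each step leads to a preferred partition. Then every
  iteration of these steps is finite and has outcome $P$.
\end{theorem}
\begin{proof}
  By transitivity and irreflexivity no partition occurs twice, so the
  iteration is finite. Lemma~\ref{lem:main} applies to its last
  partition.
\end{proof}

This covers the addition of the transfers and swaps mentioned at the
end of \cite{AW09}. Indeed, they replace two coalitions by a preferred
collection with the same players, and so by \eqref{m2} they lead to a
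preferred partition.

\subsection{The role of monotonicity}

We never used \eqref{m1}. It is in fact redundant: under its premises
\eqref{m2} gives $A\cup C\prefto B\cup C\prefto B\cup D$, and
transitivity applies. Condition \eqref{m2} entered the proof of
Theorem~\ref{thm:main} once, to obtain termination. The next example
shows that this use cannot be avoided.

\begin{example}
  Let $N=\{1,2,3,4\}$. For every set of players let its division into
  singletons be preferred to all its other divisions. In addition, for
  $(i,j)\in\{(1,2),(2,3),(3,1)\}$ put
  \[
    \{\{i\},\{j,4\}\}\prefto\{\{i,j,4\}\}\prefto\{\{i,4\},\{j\}\},
  \]
  and let the first of these collections be preferred to the third.
  There are no other comparisons.

  The three chains concern different sets of players and contain no
  division into singletons, so $\prefto$ is irreflexive and transitive.
  The partition $P$ into singletons is $\Dc$-stable. Also \eqref{m1}
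  holds: its premises force $\bigcup A$ and $\bigcup C$ to have two
  players each, and then $A\cup C=P\neq B\cup D$.

  However, for each of the three pairs $(i,j)$, with $k$ the remaining
  player,
  \[
    \{\{i,4\},\{j\},\{k\}\}\rightarrow\{\{i,j,4\},\{k\}\}
    \rightarrow\{\{j,4\},\{i\},\{k\}\}.
  \]
  These six steps form a cycle, so an infinite iteration exists.
  \hfill$\Box$
\end{example}

\section{Conclusions}
\label{sec:concl}

We have derived both the main theorem of \cite{AW09} and the
accompanying characterization of stability from one fact: if $\prefto$
is a comparison relation and $P$ satisfies \eqref{eq:split} and
\eqref{eq:merge}, then the rules transform every collection $C$ into
$C[P]$. The two assumptions have separate tasks. The properties of
$\prefto$ make the process stop, and the two local conditions determine
where it stops.

The existence of a $\Dc$-stable partition is not necessary for a unique
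outcome, see \cite[Example~6.6]{AR06}. One may therefore ask which weaker
local conditions allow an equally short argument.

\end{document}
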